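# Learning Lipschitz Functions under Every Log-Concave Distribution using Convex Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz function of a $d$-dimensional Gaussian vector can be learned to accuracy $\varepsilon$ from $d^{O(1/\varepsilon^2)}$ examples. For a general log-concave input distribution, it has been open whether the curse of dimensionality can be avoided. We show that it can, for every isotropic log-concave distribution. (1) When the distribution is *known*, $\exp(O(\varepsilon^{-2}\log^5(d/\varepsilon)))$ examples suffice. This matches a lower bound of Bizeul and Klartag up to a polylogarithmic factor in the exponent. (2) When the distribution is *unknown*, an algorithm with sample size and running time $\exp(\varepsilon^{-4}\,\mathrm{polylog}(d/\varepsilon))$ competes with the best Lipschitz function, for arbitrary bounded labels. The algorithm learns a convex set that holds almost all of the data, and runs polynomial regression inside it. Its analysis rests on a new approximation theorem: under a log-concave measure that satisfies a log-Sobolev inequality, every Lipschitz function is close to a polynomial whose degree is polylogarithmic in the dimension.

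## 1 Introduction

Two assumptions recur throughout the theory of high-dimensional learning, one on the target and one on the inputs.

**Lipschitz Targets:** A Lipschitz condition says that the prediction changes little under small changes of the input. It is the basic model of nonparametric regression, and it also describes the margin of any adversarially robust classifier. By itself it is too weak to be useful in high dimension: in the worst case, learning such a function on $\mathbb R^d$ takes exponentially many examples.

**Log-Concave Inputs:** Log-concave distributions are the standard nonparametric replacement for the Gaussian. They include products of Laplace or logistic variables, and the uniform distribution on any convex body.

Bizeul and Klartag (2025) studied the two assumptions together. They showed that polynomial regression is minimax optimal, with sample size $d^{\Theta(1/\varepsilon^2)}$, *provided* that Lipschitz functions can be approximated by polynomials at the Gaussian rate. Their lower bound holds for every isotropic log-concave measure, but this proviso does not. For a product of Laplace variables their degree bound is $(\log d)^{O(1/\varepsilon)}$, and for a general log-concave measure in high dimension they have no quantitative bound. This leaves the following question:

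> Can Lipschitz functions be learned under *every* log-concave distribution without the curse of dimensionality?

We answer it affirmatively, with quasi-polynomial bounds. To our knowledge, all earlier bounds at this level of generality were exponential in a power of $d$. Our contributions are the following.

*Convex Truncation:* Every isotropic log-concave measure can be restricted to a convex set of nearly full mass, on which its log-Sobolev constant is polylogarithmic (Theorem 3.2). This step uses the recent log-Sobolev inequality for subgaussian log-concave measures (OpenAI, 2026).

*Nearly Tight Sample Complexity:* We determine the logarithm of the metric entropy of Lipschitz functions up to a factor $O(\log^4 d)$, for every isotropic log-concave measure (Theorem 4.1).

*Polynomial Approximation and an Efficient Learner:* For log-concave measures, a log-Sobolev inequality implies low-degree approximation of Lipschitz functions (Theorem 5.2). This gives a quasi-polynomial-time agnostic learner that needs no knowledge of the distribution (Theorem 6.1).

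## 2 Setup and Assumptions

Throughout, $d\ge3$ and $0<\varepsilon\le 1/2$. The letters $C,c$ denote positive universal constants whose values may change, and $G\sim\mathcal N(0,I_d)$. Lipschitz constants refer to the Euclidean norm $|\cdot|$. For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. We write $\mathcal P_m$ for the polynomials of degree at most $m$.

The learner sees independent copies of an example $(X,Z)$. We name our assumptions for later reference.

**Assumption DATA-LC.** The law $\mu$ of $X$ is log-concave, with mean $0$ and covariance $I_d$.

**Assumption LABEL-BDD.** The label satisfies $|Z|\le B$, where $B\ge1$. We write $f_0(x)=\mathbb E[Z\mid X=x]$.

The third assumption concerns an auxiliary measure that we will construct from $\mu$.

**Assumption MEAS-LSI.** The probability measure $\nu$ has a compactly supported log-concave density, and for some $L\ge1$ and all smooth $h$,
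$$\mathrm{Ent}_\nu(h^2)\le 2L\int|\nabla h|^2\,d\nu .$$

### 2.1 Known results that we use

**Fact NORM-CMP** (Eldan and Lehec, 2014, with the isoperimetric bound of Klartag, 2023). Under DATA-LC, every seminorm $\mathsf n$ satisfies $\mathbb E\,\mathsf n(X)\le C\log d\cdot\mathbb E\,\mathsf n(G)$.

**Fact SUBG-LSI** (OpenAI, 2026). Let $\nu$ be a centered log-concave probability measure with a density. If $\int e^{\langle u,x\rangle^2/a^2}d\nu\le2$ for all unit vectors $u$, then $\mathrm{Ent}_\nu(h^2)\le Ca^2\int|\nabla h|^2d\nu$ for all smooth compactly supported $h$.

**Fact LC-TAILS** (Borell, 1974; Carbery and Wright, 2001). Let $\xi$ be a log-concave random vector.

- (a) If $\mathsf n$ is a seminorm and $\Pr[\mathsf n(\xi)\le t]\ge3/4$, then $\Pr[\mathsf n(\xi)>rt]\le2e^{-cr}$ for all $r\ge0$.
- (b) If $P\in\mathcal P_m$, then $\|P(\xi)\|_{L^4}\le C^m\|P(\xi)\|_{L^2}$.

**Fact POINC** (Brascamp and Lieb, 1976). If a probability density is $e^{-|x|^2/2s}$ times a log-concave function, then $\mathrm{Var}(h)\le s\,\mathbb E|\nabla h|^2$ under it.

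We also use three standard consequences of MEAS-LSI:

- The Poincaré inequality holds with constant $L$.
- A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2L}$.
- The measure $\nu*\mathcal N(0,sI)$ satisfies the log-Sobolev inequality with $L+s$ in place of $L$.

## 3 Convex Truncation yields a Log-Sobolev Inequality

A log-concave measure may have exponential tails in many directions. We remove them all with one convex set, so that log-concavity is preserved. Fix $\delta\in(0,1/10]$ and a large constant $C_0$, and set
$$a=C_0\log d\cdot\log(2/\delta),\qquad \rho=\sqrt{d/\delta},\qquad K_0=\{x:|x|\le\rho\}.$$
By Markov's inequality, $\mu(K_0)\ge1-\delta$.

**Definition TEST.** A *test* is an even convex polynomial $\Psi$ with $\Psi(0)=0$ and $\mathbb E\,\Psi(aG/2)\le1/4$. We write $\mathsf n_\Psi$ for the seminorm whose unit ball is $\{\Psi\le1\}$.

Tests are non-negative and form a convex set. Since $(2j-1)!!\le j^j$, they include
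$$\psi_{u,j}(x)=\Big(\frac{\langle u,x\rangle^2}{a^2j}\Big)^{j},\qquad |u|=1,\quad j=1,2,\dots$$

**Lemma 3.1** (Tests are Rarely Failed). *Under DATA-LC, every test satisfies $\mu(\mathsf n_\Psi\le1/2)\ge1-\delta$.*

**Definition REG.** For an integer $p\ge1$, a convex body $K\subseteq K_0$ is *$p$-regular* if $\mu(K)\ge1-2\delta$ and $\int_K\psi_{u,j}\,d\mu\le5$ for all unit $u$ and all $1\le j<p$.

In particular, $K_0$ is 1-regular.

**Theorem 3.2** (Convex Truncation). *Under DATA-LC, every $p$-regular $K$ contains a convex body $K'$ such that:*

1. *$\nu=\mu(\cdot\mid K')$ satisfies MEAS-LSI with $L=Ca^2$;*
2. *$\mu(K\setminus K')\le\min\{\delta,\ 8\rho e^{-cp}\}$.*

Both results are proved in Section A of the Supplement. The second property says that once moments up to order $p$ are controlled, the remaining truncation removes exponentially little mass. An algorithm therefore only has to find $K$, and never $K'$.

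## 4 Sample Complexity for a Known Distribution

**Theorem 4.1** (Width of the Lipschitz Class). *Under DATA-LC there is a linear space $\mathcal F\subseteq L^2(\mu)$ with*
$$\dim\mathcal F\le\exp\big(C\varepsilon^{-2}\log^5(d/\varepsilon)\big)$$
*such that every 1-Lipschitz function is within $L^2(\mu)$-distance $\varepsilon$ of $\mathcal F$.*

The proof is in Section C of the Supplement. We note two implications.

First, let $\mathcal H_\mu(\varepsilon)$ be the logarithm of the $\varepsilon$-packing number, in $L^2(\mu)$, of the 1-Lipschitz functions with $\int f^2d\mu\le1$. For $d^{-c}<\varepsilon<c$,
$$c\,\varepsilon^{-2}\log d\ \le\ \log\mathcal H_\mu(\varepsilon)\ \le\ C\,\varepsilon^{-2}\log^5 d .$$
The lower bound is Theorem 1.5 of Bizeul and Klartag (2025). The upper bound follows by applying Theorem 4.1 with $\varepsilon/4$ and covering the unit ball of $\mathcal F$.

Second, assume LABEL-BDD, and estimate the coefficients of $f_0$ in an orthonormal basis of $\mathcal F$ by sample averages. From $n$ examples this gives $\hat f$ with
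$$\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2\le\mathrm{dist}(f_0,\mathcal F)^2+B^2\dim\mathcal F/n .$$
For 1-Lipschitz $f_0$, the risk is at most $2\varepsilon^2$ once $n\ge B^2\dim\mathcal F/\varepsilon^2$.

## 5 A Log-Sobolev Inequality yields Polynomial Approximation

The space $\mathcal F$ depends on $\mu$. To handle an unknown distribution, we show that polynomials can take its place on $K'$.

Let $X\sim\nu$, let $N\sim\mathcal N(0,sI)$ be independent of $X$, and write
$$Y=X+N,\qquad Q_sg(y)=\mathbb E[g(X)\mid Y=y],\qquad A_s(y)=\mathrm{Cov}(X\mid Y=y).$$
Fact POINC applies to the law of $X$ given $Y$. Hence $A_s\preceq sI$, and
$$\mathbb E\big(f(X)-Q_sf(Y)\big)^2\le s\quad\text{for every 1-Lipschitz }f.\tag{1}$$

If $g$ is orthogonal to $\mathcal P_m$, then $\mathbb E(Q_sg(Y))^2=O(s^{-m-1})$ as $s\to\infty$. We will show that a function correlated with a Lipschitz function cannot decay this fast. The obstacle is that $Q_sg$ might concentrate on the rare set where $A_s$ has an eigenvalue close to $s$. The next lemma shows that only a rapidly varying function can concentrate there.

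**Lemma 5.1** (Weighted Bound on the Posterior Covariance). *Assume MEAS-LSI. For all $s>0$ and $b\ge1$, and every smooth vector field $v$ that is bounded together with its derivative,*
$$\mathbb E\big[\|A_s(Y)\|_{\rm op}|v(Y)|^2\big]\le\Big(\frac{s\log d}{b}+C_1b^2L\Big)\mathbb E|v(Y)|^2+C_1b^2L^2\,\mathbb E\|\nabla v(Y)\|^2,$$
*where $C_1\ge1$ is universal.*

The idea is that, for large $s$, the top eigenvectors of $A_s(X+N)$ are almost determined by $N$. They are therefore almost independent of $X$, and $X$ is subgaussian in directions independent of it.

**Theorem 5.2** (Polynomial Approximation). *Under MEAS-LSI, every 1-Lipschitz function is within $L^2(\nu)$-distance $\varepsilon$ of $\mathcal P_m$ whenever*
$$m\ge C\,L^2\log^2 d\cdot\varepsilon^{-4}\log^2(L/\varepsilon).$$

The proofs are in Sections D and E of the Supplement. Neither uses Fact SUBG-LSI.

## 6 Efficient Learning for an Unknown Distribution

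### 6.1 The algorithm

Let $\ell=\log(dB/\varepsilon)$, and take $\delta=\varepsilon^2/(10B^2)$ in Section 3. For sufficiently large constants, chosen in this order, set
$$m=\lceil C\varepsilon^{-4}\ell^{12}\rceil,\qquad p=\lceil Cm\rceil,\qquad M=4p^3d^p\rho^{2p},\qquad n=\lceil M^C\rceil .$$
Let $w(x,z)$ be the vector of monomials $x^\alpha z_i$ with $|\alpha|<p$ and $i\le d$. Let $\mathcal T_p$ be the set of tests whose convexity has a sum-of-squares certificate of the form
$$z^\top\nabla^2\Psi(x)\,z=w(x,z)^\top\Theta\,w(x,z),\qquad\Theta\succeq0,\quad\mathrm{Tr}\,\Theta\le4p^2d^p .$$
For $q\in\{1,2\}$, the algorithm has three steps.

1. **Filter.** Draw $n$ examples. Find $\hat\Psi\in\mathcal T_p$ that maximizes the concave function $\frac1n\sum_{i:X_i\in K_0}\log(1+\Psi(X_i))$ to within $1/(4M^2)$. Set $K=K_0\cap\{\hat\Psi\le1\}$.
2. **Fit.** Draw $n$ fresh examples. Find $\hat P\in\mathcal P_m$ that minimizes $\sum_{i:X_i\in K}|Z_i-P(X_i)|^q$.
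3. **Clip.** Output $\hat f$, the function $\hat P$ clipped to $[-B,B]$.

### 6.2 Results

**Theorem 6.1** (Agnostic Learning of Lipschitz Functions). *Under DATA-LC and LABEL-BDD, the algorithm uses $\exp(C\varepsilon^{-4}\ell^{13})$ examples and arithmetic operations. With probability at least $0.9$,*
$$\|\hat f-f_0\|_{L^2(\mu)}\le\inf_f\|f-f_0\|_{L^2(\mu)}+4\varepsilon\qquad(q=2),$$
$$\mathbb E|Z-\hat f(X)|\le\inf_f\mathbb E|Z-f(X)|+4\varepsilon\qquad(q=1),$$
*where the infima are over all 1-Lipschitz functions.*

This also covers the model $Z=f(X)+\mathcal N(0,\sigma^2)$ with $f$ 1-Lipschitz. After we subtract one held-out label, the labels have fourth moment $O((d+\sigma^2)^2)$ with probability $0.99$. Clipping them at $B=C(d+\sigma^2)/\varepsilon$ then moves the regression function by at most $\varepsilon$ in $L^2(\mu)$.

For binary labels we can compete with every robust classifier. For $h:\mathbb R^d\to\{\pm1\}$, define the adversarial risk
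$$\mathrm{err}_r(h)=\Pr\big[\,h(x')\ne Z\text{ for some }x'\text{ with }|x'-X|<r\,\big].$$

**Corollary 6.2** (Classification). *Assume DATA-LC and $Z\in\{\pm1\}$, and let $0<r\le1$.*

1. *In time $\exp\big(C(r\varepsilon)^{-4}\log^{13}(d/r\varepsilon)\big)$ one can find, with probability $0.8$, a classifier whose ordinary error is at most $\inf_h\mathrm{err}_r(h)+\varepsilon$.*
2. *Arbitrary Boolean functions of $k$ halfspaces can be agnostically learned to excess error $\varepsilon$ in time $\exp\big(Ck^4\varepsilon^{-8}\log^{13}(dk/\varepsilon)\big)$.*

Both results are proved in Section F of the Supplement.

## 7 Related Work

The closest work is that of Bizeul and Klartag (2025), discussed above. Klivans, O'Donnell and Servedio (2008) learn sets of small surface area under the Gaussian. Lange, Marcussen and Vasilyan (2026) learn adversarially robust classifiers under the Gaussian, and their output is itself robust, which Corollary 6.2 does not claim. They extend their result to *strongly* log-concave inputs under a polynomial approximation hypothesis, motivated by a 2026 announcement of Bizeul. Our learning results assume neither strong log-concavity nor subgaussian tails.

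For functions of $k$ halfspaces under log-concave inputs, Kane, Klivans and Meka (2013) obtain polynomial time for fixed $k$ and $\varepsilon$, with an exponent that is doubly exponential in $k$. Our exponent is polynomial in $k$, $1/\varepsilon$ and $\log d$.

Several ingredients of our proofs come from earlier work.

- Fact SUBG-LSI resolves a conjecture studied by Bizeul (2023).
- The heat-flow identities in Section B are due to Klartag and Putterman (2023).
- The third-moment estimate and the smoothed top eigenvalue in Section D are tools of stochastic localization (Eldan, 2013; Chen, 2021; Klartag and Lehec, 2022).
- Section C uses the argument of Gross (1975), for a Markov kernel analyzed by Chen, Chewi, Salim and Wibisono (2022).
- The optimality condition in Section A is that of log-optimal portfolios (Bell and Cover, 1980).
- The algorithm combines polynomial filtering (Diakonikolas, Kane and Stewart, 2018), sum-of-squares convexity (Helton and Nie, 2010), and $L^1$ regression (Kalai, Klivans, Mansour and Servedio, 2008).

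## 8 Conclusion

Log-concavity alone makes Lipschitz functions learnable in quasi-polynomial time. For a known distribution, the logarithm of the sample complexity is $\varepsilon^{-2}$ up to polylogarithmic factors. Two gaps remain. We do not know whether polynomially many examples suffice for fixed $\varepsilon$. We also do not know whether the exponent $\varepsilon^{-4}$ for an unknown distribution can be reduced to $\varepsilon^{-2}$.

# Supplement

## A Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** By Markov's inequality, $\Pr[\mathsf n_\Psi(aG/2)\le1]\ge3/4$. Fact LC-TAILS(a) gives $\mathbb E\,\mathsf n_\Psi(G)\le C/a$, so Fact NORM-CMP gives $\mathbb E\,\mathsf n_\Psi(X)\le C\log d/a$. Now apply Fact LC-TAILS(a) to $X$, with $t$ equal to four times this bound:
$$\mu(\mathsf n_\Psi>1/2)\le2\exp(-ca/\log d)\le\delta,$$
provided $C_0$ is large. ∎

**Proof of Theorem 3.2.** The convex hull of $\{\psi_{u,j}:|u|=1,\ p\le j\le p+\rho^2\}$ is a compact, finite-dimensional set of tests. Let $\Psi^*$ maximize $\int_K\log(1+\Psi)\,d\mu$ over it, and put $K'=K\cap\{\Psi^*\le1\}$. By Lemma 3.1, $\mu(K\setminus K')\le\delta$, and so $\mu(K')\ge0.7$.

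For every $\Psi$ in the convex hull, the derivative of the objective from $\Psi^*$ towards $\Psi$ is non-positive. That is,
$$\int_K\frac{1+\Psi}{1+\Psi^*}\,d\mu\le\mu(K)\le1 .$$
Hence $\int_{K'}\psi_{u,j}\,d\mu\le2$ for $p\le j\le p+\rho^2$. For smaller $j$ this integral is at most $5$, by regularity. For larger $j$ we have $\psi_{u,j}\le1$ on $K_0$. Thus
$$\int\langle u,x\rangle^{2j}d\nu\le10\,(a^2j)^j\qquad\text{for all unit }u\text{ and all }j\ge1 .$$
So $\nu$ is subgaussian with parameter $Ca$, and so is its centered translate. Fact SUBG-LSI gives the first property.

For the second, write $\mathsf n=\mathsf n_{\Psi^*}$. If $j\ge p$ and $|x|\le a\sqrt p$, then $\psi_{u,j}(x)\le1$. Therefore $\mathsf n(x)\le|x|/(a\sqrt p)$, and $\mathsf n$ is Lipschitz with constant $1/(a\sqrt p)$. By Lemma 3.1, $\nu(\mathsf n\le1/2)\ge1/2$. Concentration under MEAS-LSI, with $L=Ca^2$, gives
$$\nu(\mathsf n>3/4)\le2e^{-cp}.$$
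We may assume $2e^{-cp}<1$, since otherwise the claimed bound $8\rho e^{-cp}$ exceeds $1$.

By Prékopa's theorem, $F(r)=\mu(K\cap\{\mathsf n\le r\})$ is log-concave in $r$. Also $F(1)=\mu(K')$ and $F(\rho)=\mu(K)$. Hence
$$\frac{F(1)}{F(\rho)}\ge\Big(\frac{F(3/4)}{F(1)}\Big)^{4\rho}\ge(1-2e^{-cp})^{4\rho}\ge1-8\rho e^{-cp}.\qquad∎$$

## B Identities along the Heat Flow

In Sections B to E we assume MEAS-LSI and translate $\nu$ to have mean zero. Let $\gamma_s$ be the density of $N$, and let $\pi_s$ be the density of $Y$. Differentiating under the integral gives
$$-\nabla^2\log\pi_s=I/s-A_s/s^2\succeq0.\tag{2}$$

Fix a bounded $g$, not zero in $L^2(\nu)$, and put $\varphi=Q_sg$. Since $\nu$ has compact support, all $y$-derivatives of $\varphi$ are bounded, $\nabla\log\pi_s$ grows at most linearly, and $\pi_s$ has Gaussian decay. These bounds are locally uniform in $s>0$, and they justify the differentiations and integrations by parts below.

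Define $\Box=\partial_s-\frac12\Delta-\langle\nabla\log\pi_s,\nabla\rangle$. Both $\pi_s$ and $\varphi\pi_s$ solve the heat equation $\partial_s=\frac12\Delta$. It follows that
$$\Box\varphi=0,\qquad\frac{d}{ds}\int h\,\pi_s=\int(\Box h)\,\pi_s.\tag{3}$$
Moreover,
$$\Box\varphi^2=-|\nabla\varphi|^2,\qquad\Box|\nabla\varphi|^2=-\|\nabla^2\varphi\|^2+2\langle\nabla^2\log\pi_s\,\nabla\varphi,\nabla\varphi\rangle .$$
Define the following functions of $s$:
$$H=\int\varphi^2\pi_s,\qquad D=\int|\nabla\varphi|^2\pi_s,\qquad R=D/H,$$
$$U=\int\|\nabla^2\varphi\|^2\pi_s,\qquad\Gamma=-\int\langle\nabla^2\log\pi_s\,\nabla\varphi,\nabla\varphi\rangle\,\pi_s .$$
Here $H>0$ because Gaussian convolution is injective, and $\Gamma\ge0$ by (2).

Let $\mathcal L=\Delta+\langle\nabla\log\pi_s,\nabla\rangle$. Bochner's formula gives $\int(\mathcal L\varphi)^2\pi_s=U+\Gamma$, and integration by parts gives $D=-\int\varphi\,\mathcal L\varphi\,\pi_s$. By (3) and Cauchy–Schwarz,
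$$H'=-D,\qquad D'=-U-2\Gamma,\qquad U+\Gamma\ge D^2/H.\tag{4}$$
In particular $(\log H)'=-R$, and $R'=D'/H+R^2\le0$.

## C Proof of Theorem 4.1

Apply Theorem 3.2 with $K=K_0$, $p=1$ and $\delta=c\varepsilon^4/d^2$. Then $L\le C\log^4(d/\varepsilon)$, and the centered measure $\nu$ is supported in a ball of radius $2\rho$.

**Hypercontractivity.** Let $g$ be bounded and bounded below by a positive constant. For $q_0>1$, let $q(s)=1+(q_0-1)(1+s/L)$, so that $q'=(q-1)/(L+s)$. By (3),
$$\frac d{ds}\log\|\varphi\|_{L^{q}(\pi_s)}=\frac{\frac{q'}{q^2}\mathrm{Ent}_{\pi_s}(\varphi^q)-\frac{q-1}2\int\varphi^{q-2}|\nabla\varphi|^2\pi_s}{\int\varphi^q\pi_s}.$$
This is non-positive, by the log-Sobolev inequality for $\pi_s$ applied to $\varphi^{q/2}$. Jensen's inequality bounds the limit of the norm as $s\downarrow0$ by $\|g\|_{L^{q_0}(\nu)}$. Hence
$$\|Q_sg\|_{L^{q(s)}(\pi_s)}\le\|g\|_{L^{q_0}(\nu)}.\tag{5}$$
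By positivity of $Q_s$ and approximation, (5) holds for all $g\in L^{q_0}(\nu)$.

**Counting eigenvalues.** Fix $s=\varepsilon^2/4$. The operator $T=Q_s^*Q_s$ on $L^2(\nu)$ is Markov and positive semidefinite. Jensen's inequality gives $\pi_s\ge e^{-2\rho^2/s}\gamma_s$. So the kernel of $T$ with respect to $\nu$ satisfies
$$\int\frac{\gamma_s(y-x)\gamma_s(y-x')}{\pi_s(y)}\,dy\le e^{(2\rho^2+\langle x,x'\rangle)/s}\le e^{6\rho^2/s}.$$
Since $|Tg|^q\le T|g|^q$, we get $\|Tg\|_\infty\le e\|g\|_{L^q(\nu)}$ whenever $q\ge6\rho^2/s$.

The operator $Q_s^*$ contracts every $L^q$ norm. Iterating (5) therefore gives $\|T^kg\|_{L^q(\nu)}\le\|g\|_{L^2(\nu)}$ for $q=1+(1+s/L)^k$. Take
$$k=\lceil2(L/s)\log(6\rho^2/s)\rceil\le C\varepsilon^{-2}\log^5(d/\varepsilon).$$
Then $T^{k+1}$ maps $L^2$ to $L^\infty$ with norm at most $e$, so its Hilbert–Schmidt norm is at most $e$. Thus $T$ has at most $e^24^{k+1}$ eigenvalues in $[1/2,1]$.

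**Approximation.** Let $\mathcal F$ be spanned by the constants and the corresponding eigenfunctions, translated back and extended by zero outside $K'$. Let $f$ be 1-Lipschitz. We may assume $\int f\,d\mu=0$.

By (1), $\langle f,(I-T)f\rangle_{L^2(\nu)}\le s$. So projecting onto these eigenfunctions leaves squared error at most $2s=\varepsilon^2/2$ on $K'$. Outside $K'$, we use $\|f\|_{L^4(\mu)}\le2(\int|x|^4d\mu)^{1/4}\le C\sqrt d$. By Cauchy–Schwarz, the squared error there is at most $Cd\sqrt\delta\le\varepsilon^2/2$. ∎

## D Proof of Lemma 5.1

We first record a consequence of the log-Sobolev inequality.

**Lemma D.1.** *Let $F$ be a smooth vector-valued map with $\int F\,d\nu=0$ and $\|\nabla F\|\le\kappa$ everywhere. Then, for every smooth vector-valued $h$,*
$$\int|F|^2|h|^2d\nu\le C\kappa^2L\int\big(|h|^2+L\|\nabla h\|^2\big)d\nu .$$

*Proof.* The Poincaré inequality gives $\int|F|^2d\nu\le L\kappa^2$, and $|F|$ is $\kappa$-Lipschitz. By concentration, $J=|F|^2/(CL\kappa^2)$ satisfies $\int e^Jd\nu\le e$. For each component $h_i$, the variational formula for entropy gives
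$$\int Jh_i^2\,d\nu\le\mathrm{Ent}_\nu(h_i^2)+\int h_i^2\,d\nu .$$
Apply MEAS-LSI and sum over $i$. ∎

We now prove Lemma 5.1, writing $A=A_s$.

**Step 1: the derivative of $A$.** Condition on $Y=y$, and let $\bar X$ be $X$ minus its conditional mean. For a unit vector $u$, put $\Lambda_u=\mathbb E[\langle\bar X,u\rangle\bar X\bar X^\top]$. By Cauchy–Schwarz, Fact POINC and $A\preceq sI$,
$$\|\Lambda_u\|^2=\mathrm{Cov}\big(\langle\bar X,u\rangle,\langle\Lambda_u\bar X,\bar X\rangle\big)\le\sqrt s\,\sqrt{4s\,\mathbb E|\Lambda_u\bar X|^2}\le2s^{3/2}\|\Lambda_u\|.$$
We have $\partial_iA=\Lambda_{e_i}/s$, and symmetry of third moments gives $\sum_i|\Lambda_{e_i}u|^2=\|\Lambda_u\|^2$. Therefore
$$\sum_i(\partial_iA)^2\preceq4sI.\tag{6}$$

**Step 2: a smooth substitute for the top eigenvector.** Let $\beta=b/s$, and define
$$S(y)=e^{\beta A(y)/2}\big/\|e^{\beta A(y)/2}\|.$$
Then $\|S\|=1$. The eigenvalues of $S^2$ form a Gibbs distribution on $d$ points, whose entropy is at most $\log d$. Hence
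$$\|A\|_{\rm op}\le\beta^{-1}\log\mathrm{Tr}\,e^{\beta A}\le\mathrm{Tr}(SAS)+\frac{s\log d}b.\tag{7}$$

Work in an eigenbasis of $A$, with eigenvalues $\lambda_j$. The $(j,k)$ entry of $\partial_ie^{\beta A/2}$ is $(\partial_iA)_{jk}$ times the divided difference of $t\mapsto e^{\beta t/2}$ at $\lambda_j,\lambda_k$. The square of this divided difference is at most $\frac{\beta^2}8(e^{\beta\lambda_j}+e^{\beta\lambda_k})$. Thus
$$\|\partial_ie^{\beta A/2}\|^2\le\tfrac{\beta^2}4\,\mathrm{Tr}\big(e^{\beta A}(\partial_iA)^2\big).$$
Also $\|\partial_iS\|\le\|\partial_ie^{\beta A/2}\|/\|e^{\beta A/2}\|$. With (6), this gives
$$\sum_i\|\partial_iS\|^2\le\beta^2s=b^2/s.\tag{8}$$

**Step 3: decoupling $S$ from $X$.** Define $W(z)=\int S(x+z)\,d\nu(x)$. By Jensen's inequality, $\|W\|\le1$ and $W$ also satisfies (8). For fixed $y$, decompose
$$S(y)x=W(y-x)\,x+\Phi_y(x),\qquad\Phi_y(x)=\big(S(y)-W(y-x)\big)x .$$
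The derivatives of the second term are
$$\partial_i\Phi_y(x)=\big(S(y)-W(y-x)\big)e_i+(\partial_iW)(y-x)\,x .$$
Now $\mathrm{Tr}(SAS)(y)$ is the total variance of $S(y)X$ given $Y=y$. Bound the variance of the first term by its second moment, and that of $\Phi_y$ by Fact POINC. Since $Y-X=N$,
$$\mathrm{Tr}(SAS)(Y)\le\mathbb E\Big[\,2|W(N)X|^2+4s\|S(X+N)-W(N)\|^2+4s\sum_i|\partial_iW(N)X|^2\ \Big|\ Y\Big].$$

Multiply by $|v(Y)|^2$, take expectations, and now condition on $N=z$. Under this conditioning $X\sim\nu$. The three maps
$$x\mapsto W(z)x,\qquad x\mapsto S(x+z)-W(z),\qquad x\mapsto(\partial_iW(z)x)_{i\le d}$$
have mean zero under $\nu$. Their derivatives have squared Hilbert–Schmidt norms at most $1$, $b^2/s$ and $b^2/s$, respectively. Apply Lemma D.1 to each of them, with $h(x)=v(x+z)$, and average over $z$. Since $b\ge1$,
$$\mathbb E\big[\mathrm{Tr}(SAS)(Y)\,|v(Y)|^2\big]\le C_1b^2L\;\mathbb E\big[|v(Y)|^2+L\|\nabla v(Y)\|^2\big].$$
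Together with (7), this proves the lemma. ∎

## E Proof of Theorem 5.2

Set
$$s_0=\frac{\varepsilon^2}4,\qquad\eta=\frac{\varepsilon}{2\sqrt L},\qquad\lambda=\frac{2\log(1/\eta)}{s_0}\ge1,\qquad s_1=2C_1L^2\lambda\log^2d .$$
The hypothesis on $m$ ensures that $m\ge e^6s_1\lambda$.

**Claim.** *If $g$ is bounded and orthogonal to $\mathcal P_m$ in $L^2(\nu)$, then $\|Q_{s_0}g\|_{L^2(\pi_{s_0})}\le\eta\|g\|_{L^2(\nu)}$.*

Suppose the claim fails. We use the notation of Section B.

**A lower bound on $H$.** We have $H\le\|g\|_{L^2(\nu)}^2$ and $(\log H)'=-R$, and $R$ is non-increasing. So $s_0R(s_0)\le2\log(1/\eta)$, and $R(s)\le\lambda$ for all $s\ge s_0$.

For $s\ge s_1$, take $b=(s/s_1)^{1/3}\log d\ge1$, and set
$$\kappa=\frac{C_1b^2L^2}{s^2}\le1,\qquad\omega=\frac{\log d}{bs}+\frac{C_1b^2L}{s^2}.$$
By (2) and Lemma 5.1 with $v=\nabla\varphi$, we have $\Gamma\ge D/s-\omega D-\kappa U$. Since $\Gamma\ge0$, (4) gives
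$$D'=-(U+\Gamma)-\Gamma\le-(1-\kappa)\frac{D^2}H-\frac Ds+\omega D .$$
Hence $R'\le\kappa R^2-R/s+\omega R$. Using $R\le\lambda$ and $L,\lambda\ge1$,
$$(sR)'\le sR\,\Big(\frac{\log d}{bs}+\frac{2C_1b^2L^2\lambda}{s^2}\Big)=sR\cdot2s_1^{1/3}s^{-4/3}.$$
The last factor has integral $6$ over $[s_1,\infty)$. By Gronwall's inequality, $sR(s)\le e^6s_1\lambda\le m$ on this interval. Therefore
$$H(s)\ge H(s_1)\,(s_1/s)^m\qquad\text{for all }s\ge s_1.\tag{9}$$

**An upper bound on $H$.** Put $\tau=s^{-1/2}\le1$ and $e_\tau(z,x)=\exp(\tau\langle z,x\rangle-\tau^2|x|^2/2)$. Substituting $y=\sqrt s\,z$ gives
$$H(s)=\mathbb E\,\frac{\big(\int g(x)\,e_\tau(G,x)\,d\nu(x)\big)^2}{\int e_\tau(G,x)\,d\nu(x)} .$$
The coefficient of $\tau^j$ in $e_\tau(z,x)$ is a polynomial of degree $j$ in $x$. So the Taylor terms of order at most $m$ integrate to zero against $g$.

By Taylor's theorem and compactness of the support, the integral in the numerator is at most $\tau^{m+1}e^{\theta(1+|G|)}$ in absolute value. The denominator is at least $e^{-\theta(1+|G|)}$. Here $\theta$ depends on $\nu$, $g$ and $m$, but not on $s$. Thus $H(s)=O(s^{-m-1})$, which contradicts (9) as $s\to\infty$. This proves the claim.

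**Conclusion.** Let $f$ be 1-Lipschitz. We may assume that it has $\nu$-mean zero, so that $\|f\|_{L^2(\nu)}\le\sqrt L$. Let $g$ be $f$ minus its orthogonal projection onto $\mathcal P_m$. This function is bounded on the support of $\nu$. With $Y$ taken at noise level $s_0$, (1) and the claim give
$$\|g\|_{L^2(\nu)}^2=\mathbb E\big[g(X)\big(f(X)-Q_{s_0}f(Y)\big)\big]+\mathbb E\big[Q_{s_0}g(Y)\,Q_{s_0}f(Y)\big]\le\big(\sqrt{s_0}+\eta\sqrt L\big)\|g\|_{L^2(\nu)} .$$
Hence $\|g\|_{L^2(\nu)}\le\varepsilon$. ∎

## F Proofs of Theorem 6.1 and Corollary 6.2

We use the standard uniform convergence bound. For a class of functions bounded by $M$ with pseudo-dimension $V\ge1$, a sample of size $CVM^2/\alpha^2$ estimates all means to within $\alpha$ with probability $0.99$.

**The convex program.** For $j\le p$, the Hessian form of $\psi_{u,j}$ is
$$2j(2j-1)(a^2j)^{-j}\big(\langle u,x\rangle^{j-1}\langle u,z\rangle\big)^2 .$$
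Its rank-one certificate has trace at most $4p^2\|u\|_1^{2j}\le4p^2d^p$, so $\psi_{u,j}\in\mathcal T_p$. For $x\in K_0$ we have $|w(x,z)|^2\le p\rho^{2p-2}|z|^2$. Integrating the Hessian twice shows that $0\le\Psi\le M$ on $K_0$ for every $\Psi\in\mathcal T_p$.

The feasible matrices $\Theta$ are cut out of the positive semidefinite cone by linear constraints, and they form a bounded set. The polynomial $(adp)^{-Cp}\sum_{j=1}^p|x|^{2j}$ has a strictly feasible, positive definite certificate. So the ellipsoid method performs Step 1 in $M^{O(1)}$ operations. Step 2 is least squares or a linear program. Finally, $\log M\le Cp\ell\le C\varepsilon^{-4}\ell^{13}$.

**The set $K$ is $p$-regular.** Lemma 3.1 holds for every test, so $\mu(K)\ge1-2\delta$.

Fix $\Psi\in\mathcal T_p$, and let $\zeta=\mathbf 1_{K_0}(\Psi-\hat\Psi)/(1+\hat\Psi)$, which lies in $[-1,M]$. Suppose its empirical mean exceeded $1$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, moving a fraction $1/(2M^2)$ of the way from $\hat\Psi$ to $\Psi$ would raise the objective by more than $1/(4M^2)$. This is impossible.

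So the empirical mean of $\mathbf 1_{K_0}(1+\Psi)/(1+\hat\Psi)$ is at most $2$, and that of $\mathbf 1_K\psi_{u,j}$ is at most $4$ for $j\le p$. As $\hat\Psi$, $u$ and $j\le p$ vary, these last functions are bounded by $M$. Their subgraphs are Boolean combinations of a bounded number of polynomial threshold sets, so their pseudo-dimension is $d^{O(p)}$. With probability $0.99$, all their true means are therefore at most $5$.

**Polynomials approximate on $K$.** Fix a 1-Lipschitz $f$ that attains the relevant infimum to within $\varepsilon/2$. Clipping $f$ to $[-B,B]$ does not increase either error, so assume $|f|\le B$.

Take $K'$ and $\nu$ from Theorem 3.2. Then $L\le C\ell^4$, so our choice of $m$ satisfies the hypothesis of Theorem 5.2. The orthogonal projection $P$ of $f$ onto $\mathcal P_m$ in $L^2(\nu)$ thus satisfies
$$\|f-P\|_{L^2(\nu)}\le\varepsilon,\qquad\|P\|_{L^2(\nu)}\le B .$$

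The measure $\mu_K=\mu(\cdot\mid K)$ is log-concave, and $\mu_K(K\setminus K')\le10\rho e^{-cp}\le\delta$. By Cauchy–Schwarz, Fact LC-TAILS(b) and the choice of $p$,
$$\int_{K\setminus K'}P^2d\mu_K\le C^{2m}\sqrt{10\rho e^{-cp}}\int P^2d\mu_K\le\delta\int P^2d\mu_K .$$
It follows that $\int P^2d\mu_K\le2B^2$, and
$$\int(f-P)^2d\mu_K\le\varepsilon^2+6\delta B^2\le2\varepsilon^2.\tag{10}$$

**Regression.** Let $\mathcal R(h)=\mathbb E[\mathbf 1_K(X)|Z-h(X)|^q]$. Clipping does not increase the empirical loss, so the empirical loss of $\hat f$ is at most that of $P$.

Uniform convergence applies to the losses of clipped polynomials. For the single function $P$, Chebyshev's inequality applies, because $\|P\|_{L^4(\mu_K)}\le2C^mB$. With probability $0.98$ we obtain $\mathcal R(\hat f)\le\mathcal R(P)+\varepsilon^2$.

For $q=2$, $\mathcal R(h)$ equals $\int_K(h-f_0)^2d\mu$ plus a constant. By (10) and $\mu(K)\ge1-2\delta$,
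$$\|\hat f-f_0\|_{L^2(\mu)}\le\|f-f_0\|_{L^2(\mu)}+\sqrt2\,\varepsilon+\varepsilon+2B\sqrt{2\delta}.$$
For $q=1$, in the same way,
$$\mathbb E|Z-\hat f(X)|\le\mathbb E|Z-f(X)|+\sqrt2\,\varepsilon+\varepsilon^2+4B\delta .$$
In both cases the added terms total at most $3.5\varepsilon$. This proves Theorem 6.1. ∎

**Proof of Corollary 6.2.** For a classifier $h$, let $f$ be the signed distance to its decision boundary, clipped to $[-r,r]$. If $h$ is constant, take $f=rh$. Then $f$ is 1-Lipschitz, and $f(X)=rZ$ whenever $h$ is correct throughout the open $r$-ball around $X$. Hence $\mathbb E|rZ-f(X)|\le2r\,\mathrm{err}_r(h)$.

Run the algorithm with $q=1$, labels $rZ$, $B=1$ and accuracy $r\varepsilon/4$, and clip its output $\hat f$ to $[-r,r]$. For $t$ uniform in $[-r,r]$, the classifier $\mathrm{sign}(\hat f-t)$ has expected error
$$\frac{\mathbb E|rZ-\hat f(X)|}{2r}\le\inf_h\mathrm{err}_r(h)+\frac\varepsilon2 .$$
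Choosing the best $t$ on $O(\varepsilon^{-2})$ fresh examples proves the first part.

One-dimensional marginals of $\mu$ have density at most a universal constant. So if $h$ is a function of $k$ halfspaces, $\mathrm{err}_r(h)$ exceeds its ordinary error by at most $Ckr$. The second part follows from the first, with $r=c\varepsilon/k$ and accuracy $\varepsilon/2$. ∎
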